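\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=31mm]{geometry}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bB}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\hb}{\hat\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
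\numberwithin{equation}{section}

\title{\bf Least squares with convex penalty:\\ adaptive designs and the optimal remainder term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\footnotesize
Bellec, Lecu\'e and Tsybakov showed that a bound on the median of the dual norm of the noise yields oracle inequalities at all confidence levels for least squares with a decomposable norm penalty. Their design is fixed and their noise is Gaussian. We improve this theorem in two ways. First, we extend it to designs chosen sequentially from past observations and to subgaussian martingale noise, the median being bounded uniformly over a class of designs. The threshold on the tuning parameter drops from ten times to twice this bound, which is optimal. The main tool is a Gaussian isoperimetric inequality for adaptive experiments with exact constant. Second, for fixed designs we give a remainder term that applies to every convex penalty and every convex constraint, and we prove a dimension-free converse for it.
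\end{abstract}

\section{Introduction}

Oracle inequalities for penalized least squares (LS) are usually proved on an event where the penalty dominates the noise \cite{BRT}. The tuning parameter then depends on the probability $1-\delta$ required of this event. Bellec, Lecu\'e and Tsybakov \cite[Theorem 4.1]{BLT} removed this dependence for decomposable norms on a Hilbert space; see also \cite{BLT18,BT}. If $\tau'$ bounds the median of the dual norm of the noise and $\lambda\ge10\tau'$, they obtain, with probability at least $1-\delta$,
\begin{equation}\label{eq:blt}
\|\X\hb-f\|_n^2\le\inf_{\beta\in\mathbb A}\Big[\|\X\beta-f\|_n^2+\frac{16}{25}\lambda^2\mu_4^2(\beta)\Big]+\frac{16\sigma^2(\Phi^{-1}(1-\delta))^2}{n},
\end{equation}
together with a bound on the estimation error. Here $\mu_4$ is a compatibility factor; the notation is recalled below. This result has two limitations.
\begin{itemize}
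\item[(i)] The design has to be independent of the noise. This excludes autoregressions, bandits and sequential experiments. In these models the stochastic error need not be a continuous function of the noise, so the concentration argument of \cite{BLT} does not apply.
\item[(ii)] The penalty has to be a decomposable norm with large $\lambda$, and the remainder can be infinite when the estimator performs well. For the LASSO, repeating one active column makes $\mu_4$ infinite and leaves the prediction unchanged.
\end{itemize}

Concerning (i), the LASSO bounds for adapted data in \cite{BB,OIZ} tie $\lambda$ to $\delta$, so that $\log(1/\delta)$ is multiplied by the sparsity. An additive $\log(1/\delta)$ can be obtained in particular problems by constructing a mixture martingale or an online algorithm \cite{AY11,AY12}. Theorem~\ref{th:main} needs no such construction. It holds for every norm covered by \cite{BLT}, and for a fixed design it gives their theorem with smaller constants.

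Concerning (ii), weighted compatibility factors and projections of the noise were introduced for the $\ell_1$ norm in \cite{DHL} and combined with dual certificates in \cite{OvdG}. Lower bounds appear in \cite{B18,vdG}; they match the upper bounds under additional conditions on the design. Variational formulas for the error are given in \cite{Ch,OH}, and explicit sharp rates for several constraint sets in \cite{Sh}. Theorem~\ref{th:general} gives a remainder built from a dual vector, the dimension of a subspace and a Gaussian small ball probability. Theorem~\ref{th:converse} shows that, for every convex penalty, design and signal, the resulting bound has the order of the risk plus the covariance term that defines the degrees of freedom. For norms, the remainder is also controlled by the worst-case risk alone. These converses are proved for fixed designs only, and they allow an arbitrarily small relative change of the noise level.

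\section{Statement of the problem}

We observe $y=f+\xi\in\R^n$ and elements $X_1,\dots,X_n$ of a Hilbert space $H$. We identify the design $(X_1,\dots,X_n)$ with the operator $\X\beta=(\ip{\beta,X_i})_{i\le n}$. On $\R^n$, let $|\cdot|$ and $\dist$ be the Euclidean norm and distance, $\ip{a,b}_n=a^Tb/n$ and $\|a\|_n^2=\ip{a,a}_n$. The letter $g$ denotes a standard Gaussian variable or vector, $\gamma$ its law, and $\Phi$ the standard normal distribution function. We write $P_V$ for the orthogonal projector on a subspace $V$, $P_V^\perp=I-P_V$, and $C$ for absolute constants.

Given a closed convex set $\bB\subset H$ and a convex function $F:H\to\R$, we study
\begin{equation}\label{eq:est}
\hb=\hb(y)\in\argmin_{\beta\in\bB}\big(\|\X\beta-y\|_n^2+F(\beta)\big),
\end{equation}
assuming that a minimizer exists for every $y$.

\begin{definition}
The pair $(\X,\xi)$ is an adaptive experiment if, for some filtration $(\cF_i)$, each $X_i$ is $\cF_{i-1}$-measurable and each $\xi_i$ is an $\cF_i$-measurable $\mathcal N(0,\sigma^2)$ variable independent of $\cF_{i-1}$.
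\end{definition}

The level $\sigma>0$ is the same for all experiments under consideration. In an adaptive experiment $f$ may be random, for instance $f=\X\beta^*$. We speak of a \emph{fixed design} when $\X$ and $f$ are deterministic. For random designs we take $H$ separable and assume that the suprema and distances below are measurable, as they are in all our examples.

\section{Basic tools}

We use one probabilistic and one deterministic fact. The first replaces \cite[Proposition 3.1]{BLT}. When the sets $\cE_\X$ do not depend on $\X$, it is the Gaussian isoperimetric inequality. The process $S_t$ in the proof comes from martingale proofs of that inequality \cite{BM,El}. Sequential modifications of a random vector are used in \cite{T,EMM}, and the idea that a bound valid for all martingales improves itself to a tail bound appears in \cite{RS}.

\begin{proposition}\label{prop:iso}
Let a set $\cE_\X\subset\R^n$ be assigned measurably to each design, and let $q\in(0,1)$. Assume that $\bP(\xi\in\cE_\X)\ge q$ in every adaptive experiment. Then, in every adaptive experiment and for all $r\ge0$,
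\[
\bP\big(\dist(\xi,\cE_\X)\le\sigma r\big)\ge\Phi\big(\Phi^{-1}(q)+r\big).
\]
\end{proposition}
\begin{proof}
The law of $(\X,\xi)$ can be realized with $X_i$ a function of $\xi_1,\dots,\xi_{i-1}$ and of a random seed independent of $\xi$. We condition on the seed and write $\xi_i=\sigma(B_i-B_{i-1})$, where $B$ is a Brownian motion on $[0,n]$ with natural filtration $(\mathcal G_t)$. Let $\cA=\{\dist(\xi,\cE_\X)>\sigma r\}$, fix $\eta\in(0,1/2)$, and set
\[
S_t=\Phi^{-1}\big(\eta+(1-2\eta)\bP(\cA\mid\mathcal G_t)\big).
\]
This process is bounded and $\Phi(S_t)$ is a martingale. By martingale representation and It\^o's formula, $dS_t=s_t\,dB_t+\frac12S_ts_t^2\,dt$ for a predictable, square integrable process $s$. Define
\[
r_t=r\exp\Big(-\frac12\int_0^ts_u^2\,du\Big),\qquad B'_t=B_t-\int_0^tr_us_u\,du .
\]
Then $\int_0^nr_t^2s_t^2\,dt=r^2-r_n^2\le r^2$. By Novikov's criterion and Girsanov's theorem, $B'$ is a $(\mathcal G_t)$-Brownian motion under an equivalent probability $\mathbb Q$.

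Put $\xi_i'=\sigma(B'_i-B'_{i-1})$. Since $X_i$ is $\mathcal G_{i-1}$-measurable, $(\X,\xi')$ is an adaptive experiment under $\mathbb Q$. The Cauchy--Schwarz inequality gives $|\xi-\xi'|\le\sigma r$, so $\xi'\notin\cE_\X$ on $\cA$. Hence $\mathbb Q(\cA)\le1-q$.

Next, $T_t=S_t+r_t$ satisfies
\[
dT_t=s_t\,dB_t'+\big(r_t+\tfrac12S_t-\tfrac12r_t\big)s_t^2\,dt=s_t\,dB'_t+\tfrac12T_ts_t^2\,dt .
\]
Since $\Phi''(x)=-x\Phi'(x)$, the process $\Phi(T_t)$ is a bounded $\mathbb Q$-martingale. Outside $\cA$ we have $T_n\le\Phi^{-1}(\eta)+r$. Therefore
\[
\Phi(S_0+r)=\E_{\mathbb Q}\Phi(T_n)\le1-q+\Phi\big(\Phi^{-1}(\eta)+r\big).
\]
Letting $\eta\to0$ gives $\Phi^{-1}(\bP(\cA))+r\le-\Phi^{-1}(q)$, which is the claim.
\end{proof}

For $\beta\in\bB$ and $w,x\in\R^n$, define the nonnegative quantities
\begin{align*}
Z_\beta^2(w)&=\sup_{u\in\bB-\beta}\big\{2\ip{w,\X u}_n+F(\beta)-F(\beta+u)-\|\X u\|_n^2\big\},\\
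\Gamma_\beta(x)&=\sup_{u\in\bB-\beta}\big\{2\ip{x,\X u}_n+F(\beta)-F(\beta+u)\big\}.
\end{align*}
The function $\Gamma_\beta$ is a duality gap. It is convex and lower semicontinuous, and may take the value $+\infty$. Part (a) of the next statement is \cite[Proposition 3.2]{BLT}, and part (b) is a form of Moreau's decomposition.

\begin{proposition}\label{prop:det}
Let $\beta\in\bB$.

(a) With $u=\hb-\beta$,
\[
\|\X\hb-f\|_n^2-\|\X\beta-f\|_n^2\le2\ip{\xi,\X u}_n+F(\beta)-F(\hb)-\|\X u\|_n^2\le Z_\beta^2(\xi).
\]

(b) Let $w\in\R^n$ and $u=\hb(\X\beta+w)-\beta$. Then
\begin{equation}\label{eq:dual}
Z_\beta^2(w)=\min_{x\in\R^n}\big\{\|w-x\|_n^2+\Gamma_\beta(x)\big\},
\end{equation}
and the minimum is attained at $x=w-\X u$. With respect to $\ip{\cdot,\cdot}_n$, the function $Z_\beta$ is $1$-Lipschitz, and $Z_\beta^2$ is convex with subgradient $2\X u$ at $w$.
\end{proposition}
\begin{proof}
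The first order condition for \eqref{eq:est} reads
\begin{equation}\label{eq:vi}
2\ip{y-\X\hb(y),\X(b-\hb(y))}_n\le F(b)-F(\hb(y)),\qquad b\in\bB .
\end{equation}
Taking $b=\beta$ and expanding the squares gives (a). In \eqref{eq:dual}, the inequality $\le$ follows from $2\ip{w-x,a}_n-\|a\|_n^2\le\|w-x\|_n^2$. For $x=w-\X u$, condition \eqref{eq:vi} with $y=\X\beta+w$ says that the supremum defining $\Gamma_\beta(x)$ is attained at $u$. Thus $\|w-x\|_n^2+\Gamma_\beta(x)$ equals the expression in the definition of $Z_\beta^2(w)$ evaluated at $u$. This proves equality and identifies the subgradient. Finally, \eqref{eq:dual} represents $Z_\beta$ as an infimum of $1$-Lipschitz functions.
\end{proof}

\section{Oracle inequalities}

We first take $F=\lambda\|\cdot\|$ for a norm $\|\cdot\|$ on $H$, under the structural assumption of \cite{BLT}.

\begin{assumption}\label{ass}
There are a set $\mathbb A\subset\bB$ and linear operators $\cP_\beta$ on $H$ such that, with $\cP_\beta^\perp=I-\cP_\beta$, for all $\beta\in\mathbb A$ and $b\in H$,
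\[
\cP_\beta\beta=\beta,\qquad\|\beta\|-\|b\|\le\|\cP_\beta(\beta-b)\|-\|\cP_\beta^\perp b\| .
\]
\end{assumption}

The compatibility factor $\mu_{c_0}(\beta)$ is the smallest $\mu$ such that $\|\cP_\beta u\|\le\mu\|\X u\|_n$ for all $u\in\bB-\beta$ with $\|\cP^\perp_\beta u\|\le c_0\|\cP_\beta u\|$. It is computed from the realized design. (In \cite{BLT} this cone is written as a subset of $\bB$ but is applied to $\hb-\beta$. The two conventions agree when $\bB=H$.)

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold and let $\cX\subset H^n$ be a Borel set of designs. Let $\tau'>0$ and $q\in(0,1/2]$ be such that, in every adaptive experiment,
\begin{equation}\label{eq:cal}
\bP\Big(\X\in\cX,\ \sup_{\|u\|\le1}\ip{\xi,\X u}_n>\tau'\Big)\le1-q .
\end{equation}
Let $\lambda>2\tau'$, and let $c_0>1$ be such that $\theta=(c_0-1)/(c_0+1)\ge2\tau'/\lambda$. For $\delta\in(0,1/2]$, put
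\[
\nu=\sigma\big(\Phi^{-1}(1-\delta)-\Phi^{-1}(q)\big)/\sqrt n .
\]
Then, in every adaptive experiment, with probability at least $1-\delta-\bP(\X\notin\cX)$, for all $\beta\in\mathbb A$,
\begin{equation}\label{eq:main}
\|\X\hb-f\|_n^2+(\theta\lambda-2\tau')\|\hb-\beta\|\le\|\X\beta-f\|_n^2+\Big(\frac{1+\theta}2\lambda\mu_{c_0}(\beta)+\nu\Big)^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\cE_\X=\{w:\ip{w,\X u}_n\le\tau'\|u\|\text{ for all }u\in H\}$ if $\X\in\cX$, and $\cE_\X=\R^n$ otherwise. Set $\rho=\dist(\xi,\cE_\X)/\sqrt n$. By Proposition~\ref{prop:iso}, $\rho\le\nu$ with probability at least $1-\delta$. If $\X\in\cX$, projecting $\xi$ on $\cE_\X$ gives
\[
\ip{\xi,\X u}_n\le\tau'\|u\|+\rho\|\X u\|_n,\qquad u\in H .
\]
Let $\beta\in\mathbb A$ with $\mu_{c_0}(\beta)<\infty$, and let $u\in\bB-\beta$. By Assumption~\ref{ass} and the triangle inequality,
\[
\|\beta\|-\|\beta+u\|+\theta\|u\|\le(1+\theta)\big(\|\cP_\beta u\|-\|\cP_\beta^\perp u\|/c_0\big)\le(1+\theta)\mu_{c_0}(\beta)\|\X u\|_n ,
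\]
because the middle term is negative outside the cone. Adding these bounds and maximizing over $\|\X u\|_n$, we get
\begin{multline}\label{eq:sum}
2\ip{\xi,\X u}_n+\lambda\|\beta\|-\lambda\|\beta+u\|-\|\X u\|_n^2+(\theta\lambda-2\tau')\|u\|\\
\le\Big(\frac{1+\theta}2\lambda\mu_{c_0}(\beta)+\rho\Big)^2 .
\end{multline}
It remains to apply Proposition~\ref{prop:det}(a).
\end{proof}

If $\cX$ is a single design and $q=1/2$, then \eqref{eq:cal} is exactly the median condition of \cite{BLT}. Let $\lambda\ge10\tau'$. The choice $c_0=3/2$ bounds the remainder in \eqref{eq:main} by
\[
\Big(\frac35\lambda\mu_{3/2}(\beta)+\nu\Big)^2\le\frac{16}{25}\lambda^2\mu_{3/2}^2(\beta)+\frac{16}7\nu^2 .
\]
If $f=\X\beta^*$ with $\beta^*\in\mathbb A$, the choice $c_0=4$ gives $\|\hb-\beta^*\|\le\frac{16}5\lambda\mu_4^2(\beta^*)+5\nu^2/\lambda$, where \cite{BLT} has the constants $4$ and $20$. Thus Theorem~\ref{th:main} contains both parts of \cite[Theorem 4.1]{BLT}; for $\delta>1/2$ they follow from the case $\delta=1/2$.

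With the smallest allowed $c_0$, the remainder is $((\lambda/2+\tau')\mu_{c_0}(\beta)+\nu)^2$. Three examples with $q=1/2$ show what cannot be improved.
\begin{itemize}
\item \emph{The threshold $2\tau'$.} Take $H=\R^n$ with the Euclidean norm, $\X=\sqrt nI$, $f=0$, $\mathbb A=\{0\}$ and $\cP_0=0$, so that $\mu_{c_0}(0)=0$. The median $\tau'$ tends to $\sigma$, and $\|\X\hb\|_n=(\|\xi\|_n-\lambda/2)_+$. For $\lambda=2(1-\eta)\tau'$ the squared error tends to $\eta^2\sigma^2$, whereas $\nu\to0$.
\item \emph{The coefficients of $\lambda$ and $\nu$.} Take $H=\R$ and $X_i=1$, so that $\mu_{c_0}=1$. As $\beta^*\to\infty$, the error tends to $|\bar\xi-\lambda/2|$, where $\bar\xi$ is the mean of the $\xi_i$. This is at least $\lambda/2+\nu$ with probability at least $\delta$. Our bound is larger only by $\tau'<0.68\,\sigma/\sqrt n$.
\item \emph{The uniformity in \eqref{eq:cal}.} In the first example, set $X_1=0$, and replace all the other $X_i$ by $0$ when $\xi_1<0$. In this one experiment every $\tau'>0$ bounds a median. Yet for small $\lambda$ the squared error is close to $\sigma^2$ with probability close to $1/2$.
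\end{itemize}

The noise need not be Gaussian or independent.

\begin{corollary}\label{cor}
Keep condition \eqref{eq:cal}, which concerns Gaussian experiments. Let the actual design be predictable, and let the actual noise be adapted, with $\E[\psi(\xi_i)\mid\cF_{i-1}]\le\E\psi(\sigma g)$ for all convex $\psi:\R\to\R$. Then Theorem~\ref{th:main} holds with $\sqrt{2\log(1/\delta)}$ in place of $\Phi^{-1}(1-\delta)$. The condition on the noise holds with $\sigma=\pi s$ if $\E[e^{t\xi_i}\mid\cF_{i-1}]\le e^{t^2s^2/2}$ for all $t\in\R$.
\end{corollary}
\begin{proof}
By the conditional form of Strassen's theorem \cite{LV}, independent auxiliary randomness allows us to build an adaptive experiment $(\X,\tilde\xi)$ with $\E[\tilde\xi\mid\cF_n]=\xi$. Let $T=\dist(\xi,\cE_\X)/\sigma$ and $\tilde T=\dist(\tilde\xi,\cE_\X)/\sigma$. Since $\cE_\X$ is convex, $T\le\E[\tilde T\mid\cF_n]$. By Proposition~\ref{prop:iso}, $\tilde T$ is stochastically smaller than $g_+-\Phi^{-1}(q)$. Hence, for any $\cA\in\cF_n$ of probability at least $\delta$,
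\[
\E[T\mid\cA]+\Phi^{-1}(q)\le\E[g\mid g\ge\Phi^{-1}(1-\delta)]\le\sqrt{2\log(1/\delta)} .
\]
So the event $\{T+\Phi^{-1}(q)>\sqrt{2\log(1/\delta)}\}$ has probability less than $\delta$, and \eqref{eq:sum} gives the result.

For the last claim let $s=1$. The function $t\mapsto\E(\pi g-t)_+-\int_t^\infty e^{-x^2/2}dx$ vanishes at $0$ and at $\infty$. Its derivative changes sign once on $[0,\infty)$, from plus to minus, because $e^{t^2/2}\Phi(-t/\pi)$ is log-convex and starts at $1/2$. The Chernoff bound then gives $\E[(\pm\xi_i-t)_+\mid\cF_{i-1}]\le\E(\pi g-t)_+$ for $t\ge0$. For centered variables this is the required convex ordering.
\end{proof}

We now consider a fixed design and an arbitrary convex $F$. For a convex function $G$ that is finite at $z$, write
\[
G^{[z]}(a)=\tfrac12\big(G(z+a)+G(z-a)\big)-G(z)\ge0 .
\]
Define
\begin{align}
q(z,V)&=\E\exp\Big(-\frac n{2\sigma^2}\Gamma_\beta^{[z]}(P_V^\perp\xi)\Big),\nonumber\\
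R_\sigma(\beta)&=\inf_{z,V}\Big\{\|z\|_n^2+\Gamma_\beta(z)+\frac{\sigma^2}n\Big(\dim V+2\log\frac1{q(z,V)}\Big)\Big\},\label{eq:R}
\end{align}
where $z$ ranges over the domain of $\Gamma_\beta$ and $V$ over the subspaces of $\R^n$.

For $F=\lambda\|\cdot\|$ and $\bB=H$, this domain is the dual ball $\{z:\sup_{\|u\|\le1}\ip{z,\X u}_n\le\lambda/2\}$, on which $\Gamma_\beta(z)=\lambda\|\beta\|-2\ip{z,\X\beta}_n$. Then $q(z,V)$ is the probability that both vectors $z\pm P_V^\perp\xi$ lie in the dual ball. For $z=0$ and $V=\{0\}$ this is the event considered in \cite{BLT}, at level $\lambda/2$.

\begin{theorem}\label{th:general}
For a fixed design, any convex $F$ and any closed convex $\bB$,
\begin{equation}\label{eq:O}
\E\|\X\hb-f\|_n^2\le O_\sigma(f):=\inf_{\beta\in\bB}\big[\|\X\beta-f\|_n^2+R_\sigma(\beta)\big].
\end{equation}
For all $\delta\in(0,1)$, with probability at least $1-\delta$,
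\[
\|\X\hb-f\|_n^2\le\inf_{\beta\in\bB}\Big[\|\X\beta-f\|_n^2+\Big(\sqrt{R_\sigma(\beta)}+\sigma\sqrt{2\log(1/\delta)/n}\Big)^2\Big].
\]
\end{theorem}
\begin{proof}
Using $x=z\pm a$ in \eqref{eq:dual} for $w=\pm\xi$, we find
\[
\frac{Z_\beta^2(\xi)+Z_\beta^2(-\xi)}2\le\|z\|_n^2+\Gamma_\beta(z)+\|P_V\xi\|_n^2+\inf_{a\in V^\perp}\big\{\|P_V^\perp\xi-a\|_n^2+\Gamma_\beta^{[z]}(a)\big\}.
\]
Talagrand's transport inequality \cite{T}, applied to the law proportional to $e^{-\psi}\gamma$, gives $\E\inf_a\{|g-a|^2/2+\psi(a)\}\le-\log\E e^{-\psi(g)}$ for $\psi\ge0$. We use it in $V^\perp$ with $\psi(a)=n\Gamma_\beta^{[z]}(\sigma a)/(2\sigma^2)$ and obtain
\begin{equation}\label{eq:ZR}
\E Z_\beta^2(\xi)\le R_\sigma(\beta).
\end{equation}
Proposition~\ref{prop:det}(a) now gives \eqref{eq:O}. The second bound follows from Gaussian concentration for the Lipschitz function $Z_\beta$, applied along a deterministic minimizing sequence of $\beta$.
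\end{proof}

\section{Control of the remainder term}

The aim of this section is to reverse \eqref{eq:ZR}, and with it \eqref{eq:O}. Let $G:\R^n\to[0,\infty]$ be convex and lower semicontinuous, with a domain of nonempty interior. Let $Y$ have law proportional to $e^{-G}\gamma$, and put
\[
v=\E Y,\qquad U=Y-v,\qquad D=n-\E|U|^2,\qquad\phi(x)=\min_{x'}\big\{\tfrac12|x-x'|^2+G(x')\big\}.
\]
We write $D(A)$ for $D$ when $Y$ is $g$ conditioned on a convex set $A$. Besides the theorems of Pr\'ekopa and Anderson, we use the following results.
\begin{itemize}
\item[(F1)] \cite{Ha,BL} If $Y$ has a log-concave density with respect to $\gamma$, then $\E\psi(Y-\E Y)\le\E\psi(g)$ for convex $\psi$, and $\operatorname{Var}\psi(Y)\le\E|\nabla\psi(Y)|^2$ for smooth $\psi$. In particular, the covariance of $Y$ is at most $I$.
\item[(F2)] \cite{CFM} If $A$ is symmetric and convex, then $s\mapsto\log\gamma(e^sA)$ is concave. A change of variables shows that its derivative is $D(e^sA)$.
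\item[(F3)] \cite[Theorem 1]{BN} Let $W,W'$ be i.i.d.\ isotropic log-concave vectors such that $c\operatorname{Var}\psi(W)\le\E|\nabla\psi(W)|^2$ for smooth $\psi$. Then the differential entropies satisfy $\Ent(\frac{W+W'}{\sqrt2})-\Ent(W)\ge\frac c{4(1+c)}(\Ent(g)-\Ent(W))$.
\item[(F4)] \cite[Theorem 2.4 and Lemma 2.6]{NT} If $\psi_1,\psi_2$ are log-concave and $\int x\psi_i\,d\gamma=0$ for $i=1,2$, then $\int\psi_1\psi_2\,d\gamma\ge\int\psi_1\,d\gamma\int\psi_2\,d\gamma$.
\end{itemize}

\begin{lemma}\label{lem:stein}
We have $\E G(Y)-G(v)\le D$ and, for all $\eps\in(0,1]$,
\[
D+\tfrac12|v|^2+G(v)\le14\,\eps^{-2}\,\E\phi((1+\eps)g).
\]
\end{lemma}
\begin{proof}
The law of $Y$ minimizes $\E[|Y|^2/2+G(Y)]-\Ent(Y)$. Let $\psi:\R^n\to\R^n$ be smooth with bounded derivative. Compare $Y$ with $(1-s)Y+s\psi(Y)$, use the convexity of $G$, and let $s\downarrow0$. This gives
\begin{equation}\label{eq:var}
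\E\operatorname{div}\psi(Y)-n\le\E\,Y^T(\psi(Y)-Y)+\E G(\psi(Y))-\E G(Y).
\end{equation}
The constant map $\psi=v$ proves the first claim.

Let $\Delta=\E\phi((1+\eps)g)$, $a=1+\eps/2$, $\alpha=\sqrt\eps/2$ and $T=aU+\alpha g$, with $g$ independent of $Y$. Since $a^2+4\alpha^2\le(1+\eps)^2$, fact (F1) shows that $\E\phi(T)$ and $\E\phi(T+\alpha g)$ are at most $\Delta$. Take $\psi(Y)=\E[T-\nabla\phi(T)\mid Y]$. Gaussian integration by parts gives $\E\operatorname{div}\psi(Y)=a(n-\kappa)$, where
\[
\kappa=\alpha^{-1}\E\,g^T\nabla\phi(T)\le\alpha^{-2}\E[\phi(T+\alpha g)-\phi(T)]\le4\Delta/\eps .
\]
The minimum defining $\phi(T)$ is attained at $T-\nabla\phi(T)$, so by Jensen's inequality
\[
\E G(\psi(Y))\le\Delta-\tfrac12\E|\nabla\phi(T)|^2 .
\]
As $\nabla\phi$ is monotone and $\E U=0$, we have $\E\,U^T\nabla\phi(T)\ge0$. Hence
\begin{align*}
\E\,Y^T(\psi(Y)-Y)&\le(a-1)\E|U|^2-|v|^2-v^T\E\nabla\phi(T)\\
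&\le(a-1)\E|U|^2-\tfrac12|v|^2+\tfrac12\E|\nabla\phi(T)|^2 .
\end{align*}
Substituting in \eqref{eq:var} and using $\E G(Y)\ge G(v)$, we obtain
$\frac\eps2D+\frac12|v|^2+G(v)\le a\kappa+\Delta\le7\Delta/\eps$.
\end{proof}

A convex set with small $D(A)$ can have arbitrarily small measure, as a thin slab shows. The next lemma says that a few directions account for this. Its proof uses a variant of Bobkov's maximal Gaussian measure position \cite{Bob}, the rotation argument of \cite{SSZ}, and the use of entropy jumps for volume bounds in \cite{BN}.

\begin{lemma}\label{lem:sym}
Let $A$ be a closed symmetric convex set with nonempty interior. There is a subspace $V$ with $\dim V\le4D(A)$ and $\bP(P_V^\perp g\in8A)\ge e^{-10D(A)}$.
\end{lemma}
\begin{proof}
\emph{Step 1: Choice of $V$.} Let $\gamma_Q=\mathcal N(0,Q^{-1})$. The function $\log\gamma_Q(8A)-\frac14\log\det Q$ tends to $-\infty$ at infinity on $\{Q\succeq I\}$, so it has a maximizer $Q$ there. Let $V$ be the range of $Q-I$, $m=\dim V$ and $K=Q^{1/2}(8A)$. Let $W$ be $g$ conditioned on $K$, with covariance $S$. The gradient of our function at $Q$ is $\frac12Q^{-1/2}(\frac12I-S)Q^{-1/2}$. By optimality it is negative semidefinite and vanishes on $V$. Since $QV=V$, this and (F1) give
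\[
I/2\preceq S\preceq I,\qquad S=I/2\ \text{ on }V,\qquad m\le2D(K).
\]

\emph{Step 2: $D(K)\le2D(A)$.} Let $h(x)=\mathbf 1_{8A}(x)e^{-x^T(Q-I)x/2}$ and
\[
\Theta(w)=\int\mathbf 1_A\Big(\frac{u+w}{\sqrt2}\Big)h\Big(\frac{u-w}{\sqrt2}\Big)d\gamma(u).
\]
By rotation invariance, $\int\Theta\,d\gamma=(\det Q)^{-1/2}\gamma(A)\gamma_Q(8A)$. The function $\Theta$ is even and log-concave, and it vanishes outside $(9/\sqrt2)A\subset8A$. So $\int\Theta\,d\gamma\le\gamma(8A)\Theta(0)$. With $Q'=(Q+I)/2\preceq Q$, Anderson's inequality gives
\[
\Theta(0)=(\det Q')^{-1/2}\gamma_{Q'}(\sqrt2A)\le2^{m/2}(\det Q)^{-1/2}\gamma_Q(\sqrt2A).
\]
Applying (F2) to $K$ and to $A$, we conclude that
\[
D(K)\log(4\sqrt2)\le\log\frac{\gamma_Q(8A)}{\gamma_Q(\sqrt2A)}\le\frac m2\log2+\log\frac{\gamma(8A)}{\gamma(A)}\le D(K)\log2+D(A)\log8 .
\]
This is the claim of Step 2, and it gives $m\le4D(A)$.

\emph{Step 3: The measure of $K$.} Let $W'$ be an independent copy of $W$ and $\tilde W=(W+W')/\sqrt2$. The relative entropy of $W$ with respect to $\gamma$ is $-\log\gamma(K)$. That of $\tilde W$ is at least $-\log\gamma(\sqrt2K)$, since $\tilde W\in\sqrt2K$. Both vectors are centered with covariance $S$, so (F2) gives
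\[
\Ent(\tilde W)-\Ent(W)\le\log\frac{\gamma(\sqrt2K)}{\gamma(K)}\le\frac{\log2}2D(K).
\]
By (F1), fact (F3) applies to $S^{-1/2}W$ with $c=1/2$. Hence $\Ent(S^{1/2}g)-\Ent(W)\le6(\log2)D(K)$. The eigenvalues $s_i\in[1/2,1]$ of $S$ satisfy $s_i-1-\log s_i\le1-s_i$. Therefore
\[
-\log\gamma(K)=\Ent(S^{1/2}g)-\Ent(W)+\frac12\sum_i(s_i-1-\log s_i)\le5D(K)\le10D(A).
\]
Finally $P_V^\perp\preceq Q^{-1}$, so $\bP(P_V^\perp g\in8A)\ge\gamma_Q(8A)=\gamma(K)$ by Anderson's inequality.
\end{proof}

We now remove both the symmetry assumption and the dilation.

\begin{lemma}\label{lem:gen}
There is a subspace $V$ such that
\[
\dim V-\log\E\exp\big(-G^{[v]}(P_V^\perp g)\big)\le C(D+1).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: A symmetric set.} Put $k=D+1$ and $A=\{G^{[v]}\le4k\}$. This is a closed symmetric convex neighborhood of $0$. Let $Y'$ be an independent copy of $Y$, $M=(Y+Y')/2$ and $W=(Y-Y')/\sqrt2$. Given $M$, the vector $W$ has an even log-concave density with respect to $\gamma$. By (F1) and Strassen's theorem \cite{LV}, there is a standard Gaussian $g$, independent of $M$, with $\E[g\mid W,M]=W$. Then $\E|g-W|^2=n-\E|W|^2=D$.

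Let $a=\E[W\mid g]/\sqrt2$, so that $v+a=\E[Y\mid g]$ and $v-a=\E[Y'\mid g]$. By Jensen's inequality and Lemma~\ref{lem:stein},
\[
\E|g-\sqrt2a|^2\le D,\qquad\E G^{[v]}(a)\le\E G(Y)-G(v)\le D .
\]
By Markov's inequality, $\dist(g,\sqrt2A)\le2\sqrt k$ with probability at least $1/2$. Gaussian concentration then gives $\E\dist^2(g,\sqrt2A)\le9k$. Lemma~\ref{lem:stein} with $\eps=1$, applied to the set $2\sqrt2A$, yields $D(2\sqrt2A)\le Ck$. By Lemma~\ref{lem:sym} there is a subspace $V$ such that, with $t_0=16\sqrt2$,
\begin{equation}\label{eq:dil}
m=\dim V\le Ck,\qquad\gamma_\perp(t_0A)\ge e^{-Ck},
\end{equation}
where $\gamma_\perp$ is the standard Gaussian measure on $V^\perp$.

\emph{Step 2: Removing the dilation.} Let $\tilde G(u)=G(v+u)-G(v)+v^Tu$. The law of $U$ is proportional to $e^{-\tilde G}\gamma$, and the even part of $\tilde G$ is $G^{[v]}$. For $t>0$ and $x\in V$, set
\[
J(t,x)=e^{-|x|^2/2}\int e^{-t\tilde G((x+w)/t)}d\gamma_\perp(w),\qquad\bar J(t)=\int_VJ(t,x)\,dx .
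\]
The map $(t,u)\mapsto t\tilde G(u/t)$ is convex, so $J$ and $\bar J$ are log-concave. Since $\bar J(t)$ is proportional to $t^n\int e^{-t\tilde G(u)-t^2|u|^2/2}du$, we have $(\log\bar J)'(1)=D-\E\tilde G(U)\le D$. Averaging over $w$ and $-w$ and using \eqref{eq:dil},
\[
J(t_0,0)\ge\int e^{-t_0G^{[v]}(w/t_0)}d\gamma_\perp(w)\ge e^{-4t_0k}\gamma_\perp(t_0A)\ge e^{-Ck}.
\]
Integrate the inequality $J(\frac{1+t_0}2,\frac x2)\ge\sqrt{J(1,x)J(t_0,0)}$ over $x\in V$. As $P_VU$ has density $J(1,\cdot)/\bar J(1)$, we obtain
\[
2^me^{(t_0-1)D/2}\ge2^m\frac{\bar J(\frac{1+t_0}2)}{\bar J(1)}\ge J(t_0,0)^{1/2}\,\E\big[J(1,P_VU)^{-1/2}\big].
\]
By Jensen's inequality, $\E\log J(1,P_VU)\ge-Ck$.

\emph{Step 3: Symmetrization.} Consider the concave function
\[
\Lambda(b)=\log\int e^{-\tilde G(b+w)-\tilde G(b-w)}d\gamma_\perp(w),\qquad b\in\R^n .
\]
Let $b=\E[U\mid P_VU]$ and $\psi(w)=e^{-\tilde G(b+w)-b^Tw}$ for $w\in V^\perp$. The measure $\psi\gamma_\perp$ is proportional to the conditional law of $U-b$ given $P_VU$, so it is centered. Its mass is $e^{|b|^2/2}J(1,P_VU)$. Fact (F4), applied to $\psi(w)$ and $\psi(-w)$, gives $\Lambda(b)\ge2\log J(1,P_VU)$. Since $\E b=0$ and $G^{[v]}\ge0$,
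\[
\log\int e^{-G^{[v]}}d\gamma_\perp\ge\Lambda(0)\ge\E\Lambda(b)\ge-Ck .\qedhere
\]
\end{proof}

We return to the estimator \eqref{eq:est}. At noise level $\sigma$, write
\[
\Risk_\sigma(f)=\E\|\X\hb-f\|_n^2,\qquad\Cov_\sigma(f)=\E\ip{\xi,\X\hb}_n .
\]
The second quantity is $\sigma^2/n$ times the number of degrees of freedom of $\X\hb$.

\begin{theorem}\label{th:converse}
Consider a fixed design, any convex $F$ and any closed convex $\bB$. Let $\eps\in(0,1]$, $\sigma'=(1+\eps)\sigma$ and $\xi'=(1+\eps)\xi$.

(a) For every $\beta\in\bB$, \ $R_\sigma(\beta)\le C\eps^{-2}\big(\E Z_\beta^2(\xi')+\sigma^2/n\big)$.

(b) For every $f\in\R^n$, we have $\Cov_\sigma(f)\le\eps^{-1}O_{\sigma'}(f)$ and
\[
\Risk_\sigma(f)\le O_\sigma(f)\le C\eps^{-2}\big(\Risk_{\sigma'}(f)+\Cov_{\sigma'}(f)+\sigma^2/n\big).
\]

(c) Let $\bB=H$ and $F=\lambda\|\cdot\|$, for any norm and any $\lambda>0$. If $\beta$ has the smallest norm among the solutions $b$ of $\X b=\X\beta$, then
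\[
R_\sigma(\beta)\le C\eps^{-2}\Big(\sup_{t>0}\Risk_{\sigma'}(t\X\beta)+\sigma^2/n\Big).
\]
\end{theorem}
\begin{proof}
(a) Take $G(x)=n\Gamma_\beta(\sigma x)/(2\sigma^2)$. By \eqref{eq:dual}, $\phi(x)=nZ_\beta^2(\sigma x)/(2\sigma^2)$. If the domain of $G$ has nonempty interior, use Lemmas~\ref{lem:stein} and~\ref{lem:gen} and put $z=\sigma v$ in \eqref{eq:R}. In general, write the affine hull of the domain as $x_0+L$ with $x_0\perp L$. Then $\phi(x)=\frac12|P_L^\perp x-x_0|^2+\phi_0(P_Lx)$, where $\phi_0$ is associated with $G(x_0+\cdot)$ on $L$. Apply the lemmas in $L$, then add $x_0$ to $v$ and $L^\perp$ to $V$. The extra cost $|x_0|^2+\dim L^\perp$ is at most $2\E\phi((1+\eps)g)$.

(b) Let $\beta\in\bB$ and $r=f-\X\beta$. By Proposition~\ref{prop:det}(b) and \eqref{eq:ZR},
\[
2\eps\Cov_\sigma(f)\le\E Z_\beta^2(r+\xi')-\E Z_\beta^2(r+\xi)\le2\|r\|_n^2+2R_{\sigma'}(\beta).
\]
This is the first claim. The second is \eqref{eq:O}. For the third, take the noiseless solution $\beta=\hb(f)$. Then $Z_\beta(r)=0$, and convexity gives $\E Z_\beta^2(r+\xi')\le2\Cov_{\sigma'}(f)$. Hence
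\[
\E Z_\beta^2(\xi')\le4\Cov_{\sigma'}(f)+2\|r\|_n^2 .
\]
Let $u=\hb(f+\xi')-\beta$. Adding the inequalities \eqref{eq:vi} for $y=f$ and $y=f+\xi'$ gives $\|\X u\|_n^2\le\ip{\xi',\X u}_n$. It follows that $\|r\|_n^2\le2\Risk_{\sigma'}(f)+2\Cov_{\sigma'}(f)$. We conclude by (a).

(c) We use the large signal limit, as in \cite{OH,B18}. The function $x\mapsto\inf\{\|b\|:\X b=x\}$ is a seminorm on the range of $\X$ and equals $\|\beta\|$ at $\X\beta$. A subgradient at that point, multiplied by $\lambda/2$, is a zero of $\Gamma_\beta$. So $K=\{\Gamma_\beta=0\}$ is nonempty.

By homogeneity $\Gamma_{t\beta}=t\Gamma_\beta$. By Proposition~\ref{prop:det}(b), the prediction error for $y=t\X\beta+\xi'$ is $\xi'-x_t$, where $x_t$ minimizes $\|\xi'-x\|_n^2+t\Gamma_\beta(x)$. Comparison with a point of $K$ shows that $x_t$ is bounded and that its limit points as $t\to\infty$ lie in $K$. Therefore
\[
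\liminf_{t\to\infty}\|\xi'-x_t\|_n^2\ge\min_{x\in K}\|\xi'-x\|_n^2\ge Z_\beta^2(\xi').
\]
Fatou's lemma and (a) complete the proof.
\end{proof}

Under the assumptions of \cite[Theorem 4.1]{BLT}, inequality \eqref{eq:sum} for the noise $2\xi$ and $c_0=4$ gives $Z_\beta(2\xi)\le\frac45\lambda\mu_4(\beta)+2\rho$, where $\E\rho^2\le\sigma^2/n$. Part (a) then yields
\[
R_\sigma(\beta)\le C\big(\lambda^2\mu_4^2(\beta)+\sigma^2/n\big),\qquad\beta\in\mathbb A .
\]
So the new remainder is never of larger order than the one in \eqref{eq:blt}. Part (c) gives the same conclusion, up to the term $\sigma^2/n$, for any remainder that is valid in expectation at noise level $\sigma'$ and is unchanged when $\beta$ is multiplied by a positive number.

\section{Examples}

We take $\bB=H$ and the three norms of \cite[Section 6]{BLT}, where Assumption~\ref{ass} is verified. With $q=1/2$, $\lambda=4\tau'$ and $c_0=3$, Theorem~\ref{th:main} and Corollary~\ref{cor} give, with probability at least $1-\delta-\bP(\X\notin\cX)$,
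\begin{equation}\label{eq:ex}
\|\X\hb-f\|_n^2\le\inf_{\beta\in H}\Big[\|\X\beta-f\|_n^2+18\,\tau'^2\mu_3^2(\beta)\Big]+\frac{4\sigma^2\log(1/\delta)}n .
\end{equation}
It remains to find $\tau'$. In any adaptive experiment and for a fixed $u\in H$, the exponential martingale gives
\begin{equation}\label{eq:mart}
\bP\big(\|\X u\|_n\le L,\ \ip{\xi,\X u}_n>t\big)\le e^{-nt^2/(2\sigma^2L^2)},\qquad t>0 .
\end{equation}
In all three cases, $\tau'$ has the same order as for a fixed design.

\subsection{LASSO}

Let $H=\R^p$ with the $\ell_1$ norm, and let $\cX$ be the set of designs whose columns satisfy $\|x_j\|_n\le L$. By \eqref{eq:mart} and the union bound, \eqref{eq:cal} holds with $\tau'=\sigma L\sqrt{2\log(4p)/n}$. The remainder in \eqref{eq:ex} is then
\[
\frac{\sigma^2}n\Big(36L^2\mu_3^2(\beta)\log(4p)+4\log(1/\delta)\Big).
\]

For a fixed design, $q(z,V)$ is the probability that $|\ip{P_V^\perp\xi,x_j}_n|\le\lambda/2-|\ip{z,x_j}_n|$ for all $j$. These slacks play the role of the weights in \cite{DHL,OvdG}, but the probability is now allowed to be exponentially small. Repeating a column does not change $R_\sigma(\beta)$.

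\subsection{Group LASSO}

Let $\|\beta\|=\sum_{k=1}^M|\beta_{G_k}|$ for a partition $G_1,\dots,G_M$ of $\{1,\dots,p\}$. Let $\cX$ be the set of designs whose blocks $\X_{G_k}/\sqrt n$ have Frobenius norm at most $\psi_{Fr}$ and spectral norm at most $\psi_{sp}$. Stop the martingale $\X_{G_k}^T\xi$ just before the Frobenius bound is violated; this is allowed because the design is predictable. By Markov's inequality,
\[
\bP\big(\X\in\cX,\ |\X_{G_k}^T\xi|>\sigma\sqrt{2n}\,\psi_{Fr}\big)\le1/2
\]
in every adaptive experiment. Proposition~\ref{prop:iso} improves this to
\[
\bP\big(\X\in\cX,\ |\X_{G_k}^T\xi|>\sigma\sqrt n(\sqrt2\psi_{Fr}+r\psi_{sp})\big)\le\Phi(-r)\le\tfrac12e^{-r^2/2}.
\]
By the union bound, \eqref{eq:ex} holds with $\tau'=\sigma\sqrt{2/n}\,(\psi_{Fr}+\psi_{sp}\sqrt{\log M})$.

\subsection{Nuclear norm penalty}

Let $H=\R^{k\times m}$ with the nuclear norm, and let $\cX$ be the set of designs with $\|\X(ab^T)\|_n\le L$ for all unit vectors $a,b$. The supremum in \eqref{eq:cal} is at most twice the maximum of $\ip{\xi,\X(ab^T)}_n$ over $1/4$-nets of the two spheres, which have at most $9^k$ and $9^m$ points. By \eqref{eq:mart} we may take $\tau'=5\sigma L\sqrt{(k+m)/n}$. If $L^2\mu_3^2(\beta)$ is of the order of the rank of $\beta$, the remainder in \eqref{eq:ex} is of order
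\[
\frac{\sigma^2}n\Big((k+m)\operatorname{rank}(\beta)+\log(1/\delta)\Big),
\]
whatever sequential rule was used to choose the measurements.

\end{document}
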